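# Sharp dimension thresholds for out-of-sample extensions of spectral graph embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** An out-of-sample extension places a new vertex into an existing graph embedding. For random dot product graphs of fixed dimension $d$, Levin, Roosta, Tang, Mahoney and Priebe proved central limit theorems for the least-squares extensions of the adjacency and Laplacian spectral embeddings. We determine how fast $d$ may grow with the expected degree $N$. When the smallest signal eigenvalue has the largest possible order, $N/d$, their theorems persist for $d=o(N^{1/3})$ and fail at $d\asymp N^{1/3}$, because of a shrinkage bias that we compute. We then construct a calibrated embedding whose least-squares extension obeys the central limit theorem, with unchanged covariance, for all $d=o(N^{1/2})$. A weighted version attains the inverse Fisher information in the same range. Finally, we exhibit a model in which no extension of any kind obeys such a theorem once $d\gtrsim N^{1/2}$.

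## 1 Introduction

A spectral embedding represents the vertices of a graph as points in $\mathbb R^d$. When a further vertex arrives, one can avoid a new eigendecomposition by regressing its edges on the points already computed. Under the random dot product graph, Levin et al. (2018, 2021) showed that this least-squares out-of-sample (OOS) extension is asymptotically normal about the latent position of the new vertex. Its covariance is the one that least squares would have if the in-sample latent positions were known.

Those results keep $d$ fixed. Larger networks often call for larger dimensions, as in a block model with a growing number of communities. This paper asks for which dimensions the central limit theorem (CLT) holds, first for the least-squares extensions and then for the best possible extension. The two answers differ.

### 1.1 Background

The least-squares extension of the adjacency spectral embedding (ASE) was analyzed by Tang, Park and Priebe (2013). The CLTs for it and for the Laplacian spectral embedding (LSE) are Theorems 4 and 5 in the arXiv version of Levin et al. (2021). In-sample CLTs are due to Athreya et al. (2016) and Tang and Priebe (2018), and Xie (2024) reaches degrees of order $\log n$ for the ASE. Xie and Xu (2023) attain the inverse Fisher information in fixed dimension by a one-step procedure.

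For growing dimension, the closest result we know is the in-sample expansion of Tang and Cape (2025, Theorem 1). In a rank-$d$ model with degrees of order $N$ and smallest signal eigenvalue of order $N/d$, their remainder bound is negligible against the standard deviation of a coordinate only when $d^3\log n=o(N)$. Fan et al. (2025) treat generalized Laplacians of slowly diverging rank. Dimension thresholds for the in-sample geometry itself are studied by Mao, Wu and Xu (2026).

Several of our ingredients have precedents. The upward bias of extreme eigenvalues goes back to Füredi and Komlós (1981), and Xie and Zhang (2024) study second-order eigenvector bias. Lee, Zou and Wright (2010) analyzed the shrinkage of predicted principal component scores. Sample splitting is used against spectral bias by Koltchinskii and Lounici (2016), Chen et al. (2021) and Chernozhukov et al. (2023). Our calibration borrows the three-view identity from the method of moments (Anandkumar et al., 2014), and our weighted extension is an instrumental-variables regression (Fuller, 1987).

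For smallest signal eigenvalue of order $N/d$, our results are as follows.

- The least-squares extensions of the ASE and LSE obey their CLTs when $d^3=o(N)$ and acquire an explicit bias when $d^3\asymp N$ (Theorems 1 and 2). No rotation removes the bias (Theorem 3).
- After calibration, the least-squares extension obeys the CLT whenever $d^2=o(N)$, and a weighted extension is efficient (Theorems 4 and 5).
- No method can weaken the condition $d^2=o(N)$ (Theorem 6).

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $M^\dagger$ for the pseudoinverse, $\mathbf 1$ for the all-ones vector and $\Phi$ for the standard normal distribution function. All quantities may depend on $n$, except for $\eta$ below and the positive constants $c,C$, whose values may change. Applied to a matrix, $O$ and $O_P$ refer to the spectral norm. "With high probability" means with probability tending to one. An estimator whose formula is undefined is set to zero.

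### 1.3 Roadmap

Section 2 defines the model and the extensions, and Section 3 states the results. Section 4 evaluates the bias in a block model, and Section 5 discusses limitations. Full proofs are in the appendices.

## 2 Out-of-sample Extension in Growing Dimension

**Definition 1 (Random dot product graph).** Let $X\in\mathbb R^{n\times d}$ have rank $d$ and rows $X_1,\dots,X_n$, and put $P=XX^T$. The adjacency matrix $A$ is symmetric with zero diagonal and independent entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$, $i<j$. An out-of-sample vertex with latent position $w$ has an edge vector $a$, independent of $A$, with independent entries $a_i\sim\mathrm{Bernoulli}(p_i)$, where $p=Xw$.

We treat $X$ as deterministic; Remark 1 covers random positions. Throughout, we assume that for a fixed $\eta>0$ and some $\rho\in(0,1]$,
$$\eta\rho\le X_i^TX_j\le(1-\eta)\rho\quad\text{for all }i,j,\qquad N:=n\rho\ge\log n .$$
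We call $w$ *admissible* if $\|w\|^2\le\rho$ and $\eta\rho\le p_i\le(1-\eta)\rho$ for all $i$. Every $X_j$ is admissible. Put
$$S=X^TX,\qquad\lambda=\lambda_{\min}(S),\qquad\varepsilon=\frac{\sqrt N}{\lambda},\qquad\beta=\frac N{\lambda^{3/2}} .$$
Since $d\lambda\le\operatorname{tr}S\le N$, we always have
$$d\le N/\lambda,\qquad 1/\lambda\le d/\lambda\le\varepsilon^2 .\tag{1}$$
We call the model *balanced* if $\lambda\ge cN/d$. In that case $\varepsilon^2\asymp d^2/N$ and $\beta^2\asymp d^3/N$.

**Definition 2.** Random vectors $Z_n\in\mathbb R^d$ are $\mathrm{AN}(\Sigma_n)$ if $u^TZ_n/\sqrt{u^T\Sigma_nu}\to\mathcal N(0,1)$ in law for every deterministic sequence of nonzero vectors $u$.

For fixed $d$ this is ordinary multivariate asymptotic normality. Our benchmarks are the least-squares covariance and the Fisher information for $w$ when $X$ is known:
$$\Sigma=S^{-1}\Big(\sum_ip_i(1-p_i)X_iX_i^T\Big)S^{-1},\qquad\mathcal I=\sum_i\frac{X_iX_i^T}{p_i(1-p_i)} .$$
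By the Gauss–Markov theorem, $\mathcal I^{-1}\preceq\Sigma$.

### 2.1 Out-of-sample extension for ASE and LSE

Let $D$ be the diagonal matrix of degrees and let $d_v=\mathbf 1^Ta$. Their population versions are $T=\operatorname{diag}(P\mathbf 1)$ and $t_v=\mathbf 1^Tp$. Let $(\hat U,\hat S)$ and $(\check U,\check S)$ hold the top $d$ eigenpairs of $A$ and $D^{-1/2}AD^{-1/2}$. The least-squares extensions of Levin et al. (2021) are
$$\hat w_{\rm LS}=\hat S^{-1/2}\hat U^Ta,\qquad\check w_{\rm LS}=d_v^{-1/2}\,\check S^{-1/2}\check U^TD^{-1/2}a .$$
Up to rotation, they estimate $w$ and $\tilde w=w/\sqrt{t_v}$. As in Tang and Priebe (2018), the Laplacian target uses the expected degree given $X$.

### 2.2 Out-of-sample extension for a calibrated embedding

If an embedding equals $\Pi X$ for an orthogonal projection $\Pi$ independent of $a$, its least-squares extension is exactly unbiased, because $(\Pi X)^\dagger X=I$. We construct an embedding that nearly has this form.

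Assign the vertices independently and uniformly to three groups. Subscripts $r,s\in\{1,2,3\}$ denote the corresponding blocks of vectors and matrices. Let $\hat U_r$ hold the top $d$ eigenvectors of $A_{rr}$, and put $\bar A_{rs}=\hat U_r^TA_{rs}\hat U_s$. For $r\ne s$, the matrix $\bar A_{rs}$ is conditionally unbiased for $M_rM_s^T$, where $M_r=\hat U_r^TX_r$. The three products determine the $M_r$ up to a common rotation. Accordingly, let $\hat G$ be the symmetric part of $\bar A_{12}\bar A_{32}^{-1}\bar A_{31}$ and set
$$\hat M_1=\hat G^{1/2},\qquad\hat M_r=\bar A_{r1}\hat M_1^{-1}\quad(r=2,3).$$
The *calibrated embedding* $X^\circ\in\mathbb R^{n\times d}$ has blocks $\hat U_r\hat M_r$. Its extension is
$$w^\circ_{\rm LS}=\arg\min_x\|a-X^\circ x\| .$$
There is no tuning parameter, and each new vertex costs one matrix-vector product, as before.

### 2.3 A weighted extension

Read group indices modulo 3. For group $r$, define regressors and pilot probabilities by
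$$X^*_r=A_{r,r+1}\hat U_{r+1}\hat M_{r+1}^{-T},\qquad\hat p_r=\hat U_r\bar A_{r,r-1}\bar A_{r-1,r-1}^{-1}\hat U_{r-1}^Ta_{r-1}.$$
Clip the entries of $\hat p_r$ to $[\eta\rho,(1-\eta)\rho]$, and let $\hat\Omega_r$ be diagonal with entries $\rho/(\hat p_i(1-\hat p_i))$. The weighted extension is
$$w^\circ_{\rm W}=\frac13\sum_{r=1}^3\hat w_r,\qquad\hat w_r=(\hat U_r^T\hat\Omega_rX_r^*)^{-1}\hat U_r^T\hat\Omega_ra_r .$$
It needs $O(nd)$ storage and $O(nd^2)$ operations per new vertex.

## 3 Theoretical Results

In Theorems 1, 2, 4 and 5, $w$ is an arbitrary admissible sequence. The orthogonal matrices $Q$ depend only on $A$, $X$ and the random groups, and in particular not on $w$ or $a$.

### 3.1 The threshold for the least-squares extensions

Let $W=I$ for the ASE and $W=NT^{-1}$ for the LSE. Let $\Lambda$ be diagonal with $\Lambda_{ii}=\sum_{j\ne i}W_{jj}P_{ij}(1-P_{ij})$, and define
$$S_W=X^TWX,\quad Y_0=WXS_W^{-1},\quad H=X^TW\Lambda WX,\quad B=S_W^{-1}HS_W^{-2}+S_W^{-2}HS_W^{-1}.$$

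**Theorem 1.** If $\beta=O(1)$, there are orthogonal matrices $Q$ such that
$$Q\hat w_{\rm LS}-w+\tfrac12Bw\quad\text{is }\mathrm{AN}(\Sigma).$$
If $\beta\to0$, the term $\frac12Bw$ may be omitted.

**Theorem 2.** Let $\tilde\Sigma$ be the covariance matrix of $\big(Y_0^T-w\mathbf 1^T/(2t_v)\big)a$. If $\beta=O(1)$ and $\lambda/\log n\to\infty$, there are orthogonal matrices $Q$ such that
$$\sqrt{t_v}\,(Q\check w_{\rm LS}-\tilde w)+\tfrac12Bw\quad\text{is }\mathrm{AN}(\tilde\Sigma).$$
If $\beta\to0$, the term $\frac12Bw$ may be omitted.

**Theorem 3.** Suppose the model is balanced, $d^2=o(N)$ and $\liminf d^3/N>0$. There are $c>0$ and sets $\mathcal J$ of at least $cn$ vertices with the following property. If $w=X_j$ with $j\in\mathcal J$, then for any orthogonal matrices $Q'$ depending on $(A,X,w)$,
$$\Pr\big[w^T(Q'\hat w_{\rm LS}-w)<0\big]\ge\Phi\big(c\sqrt{d^3/N}\big)-o(1).$$
If $\lambda/\log n\to\infty$, the same statement holds for $w^T(Q'\check w_{\rm LS}-\tilde w)$.

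*Proof.* Up to rotation and scaling, each extension is exactly an unbiased estimator of $w$ multiplied by a matrix $(I+\Gamma)^{-1/2}$. We show that $\Gamma$ is close to $B$. The details for all three theorems are in Appendix B. ∎

A centered normal limit, with any covariance, would make the probability in Theorem 3 tend to $1/2$. Thus, in balanced models with $d^2=o(N)$, the ASE extension obeys its CLT for all admissible $w$ **if and only if $d^3=o(N)$**. The same holds for the LSE when $\lambda/\log n\to\infty$.

### 3.2 Central limit theorems for the calibrated extensions

The next two results need only that the smallest signal eigenvalue dominate the noise level $\sqrt N$. In balanced models, this is the condition $d^2=o(N)$.

**Theorem 4.** If $\varepsilon\to0$, there are orthogonal matrices $Q$ such that $Qw^\circ_{\rm LS}-w$ is $\mathrm{AN}(\Sigma)$.

**Theorem 5.** If $\varepsilon\to0$, then with the same $Q$, $Qw^\circ_{\rm W}-w$ is $\mathrm{AN}(\mathcal I^{-1})$.

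*Proof.* The eigenvectors $\hat U_r$ are independent of the edges between groups. The noise in $\bar A_{rs}$, $r\neq s$, is therefore only of order $\sqrt d$, which leaves a standardized bias of order $\varepsilon$. See Appendices C and D. ∎

**Remark 1 (Random latent positions).** Let the $X_i$ be i.i.d. from $F=F_n$, with our assumptions holding on its support. Put $\Delta=\mathbb EX_1X_1^T$ and read $\lambda$ as $n\lambda_{\min}(\Delta)$. Summing variances gives
$$\mathbb E\|(n\Delta)^{-1/2}S(n\Delta)^{-1/2}-I\|_F^2\le d\rho/\lambda\le\varepsilon^2 .$$
The same calculation applies when the summands of $S$ carry bounded weights. By conditioning on $X$, Theorems 1, 4 and 5 therefore hold with $\mathcal I$ replaced by its mean and $\Sigma$ replaced by
$$n^{-1}\Sigma_{F,w}=n^{-1}\Delta^{-1}\,\mathbb E\big[X_1^Tw(1-X_1^Tw)X_1X_1^T\big]\,\Delta^{-1}.$$
The linear expansions behind Theorems 1 and 4 do not use $\eta$. For fixed $F$ they recover Theorem 4 of Levin et al. in full.

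### 3.3 The threshold for arbitrary extensions

Let $k=d-1$ and $q=\rho/2$. In the *hypercube model*,
$$X_i=\sqrt q\,\big(1,\ \theta_i/\sqrt{2k}\big),\qquad\theta_i\text{ i.i.d. uniform on }\{-1,1\}^k .$$
Here $P_{ij}\in[\rho/4,3\rho/4]$ and $n\Delta=\operatorname{diag}(N/2,N/4k,\dots,N/4k)$, so the model is balanced. Put
$$\sigma^2=4kq(1-q)/N,\qquad w_0=\sqrt q\,e_1,\qquad w_1=w_0+\sigma e_d .$$
If $d=o(N)$, both points are eventually admissible, with $p_i=q(1+o(1))$ uniformly in $i$. At both, the $(d,d)$ entries of $n^{-1}\Sigma_{F,w}$ and $(\mathbb E\mathcal I)^{-1}$ are therefore $\sigma^2(1+o(1))$.

**Theorem 6.** In the hypercube model, suppose that $d=o(N)$ and $\liminf d^2/N>0$. There is no estimator $\hat w=f(A,a)\in\mathbb R^d$ with orthogonal matrices $Q=Q(A,X)$ such that
$$e_d^T(Q\hat w-w)/\sigma\to\mathcal N(0,1)$$
in law for both $w=w_0$ and $w=w_1$. This remains true if $f$ and $Q$ share independent auxiliary randomness.

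*Proof.* Such an estimator would give an asymptotically most powerful test of $w_0$ against $w_1$. That test essentially determines the last column of $X$, while a rotation has too few degrees of freedom to supply this information. The information must then come from $A$, and an entropy bound shows that it cannot. See Appendix E. ∎

Applying Theorem 6 along subsequences and combining it with Theorems 4 and 5 gives the following.

**Corollary 1.** In the hypercube model with $d=o(N)$, some extension satisfies the CLT with covariance $n^{-1}\Sigma_{F,w}$ for all admissible $w$, under rotations not depending on $w$, **if and only if $d^2=o(N)$**. The same is true for the covariance $(\mathbb E\mathcal I)^{-1}$.

## 4 A Worked Example

Take $\rho=1$ and a stochastic block model with $d\to\infty$ equal blocks. The edge probabilities are constants $\alpha_1$ within blocks and $\alpha_0$ between them, where $0<\alpha_0<\alpha_1<1$. Then $\lambda=n(\alpha_1-\alpha_0)/d$. For the ASE, $\Lambda=\nu I$ with $\nu\sim n\alpha_0(1-\alpha_0)$, so $\frac12B=\nu S^{-2}$.

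Let $w$ be the position of one block, and let $u$ be its projection onto the $\lambda$-eigenspace of $S$. Then $\|u\|^2\to\alpha_1-\alpha_0$, and $Xu=(\alpha_1-\alpha_0)(\mathbf 1_{\rm block}-\mathbf 1/d)$. If $d^3/n\to\kappa$, Theorem 1 gives
$$\frac{u^T(Q\hat w_{\rm LS}-w)}{\sqrt{u^T\Sigma u}}\to\mathcal N\left(-\frac{\alpha_0(1-\alpha_0)\sqrt\kappa}{(\alpha_1-\alpha_0)\sqrt{\alpha_1(1-\alpha_1)}},\ 1\right).$$
For $\alpha_1=0.5$, $\alpha_0=0.3$ and $\kappa=1$, the mean is $-2.1$. A nominal 95% interval for $u^Tw$ based on the fixed-dimension CLT then has limiting coverage of about 44%. With the calibrated extension, the limiting coverage is 95% for every $d=o(\sqrt n)$.

## 5 Discussion and Conclusion

The CLT for the least-squares extensions breaks down at $d\asymp N^{1/3}$, and calibration extends it to the optimal range $d=o(N^{1/2})$.

Our limit theorems concern linear functionals. We do not prove a Gaussian approximation over all convex sets in $\mathbb R^d$. We take $d$ as known, and the weighted extension also needs the clipping interval. We do not analyze the constrained maximum-likelihood extension of Levin et al., whose dimension threshold remains to be found. It would also be of interest to find the best attainable limit law when $d^2\asymp N$.

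## Appendix A. Technical Results

Put $E=A-P$, $\xi=a-p$ and $U=XS^{-1/2}$. The columns of $U$ are orthonormal, and its rows have squared norm at most $\rho/\lambda$. For $u\in\mathbb R^d$ and $M\in\mathbb R^{d\times d}$, define
$$\|u\|_*=\sqrt\rho\,\|S^{-1/2}u\|,\qquad|M|_S=\|S^{1/2}MS^{1/2}\| .$$
Note that $|u^Tx|\le\|u\|_*\|S^{1/2}x\|/\sqrt\rho$. The norm $|\cdot|_S$ lets us avoid any dependence on the condition number of $S$.

**Lemma 1.** The norm $|\cdot|_S$ is invariant under transposition, and
$$|MM'|_S\le\frac{|M|_S|M'|_S}\lambda,\qquad\|S^{1/2}MS^{-1/2}\|\le\frac{|M|_S}\lambda,$$
$$\|S^{1/2}Mw\|\le|M|_S\sqrt{\rho/\lambda},\qquad|w^TMw|\le|M|_S\,\rho/\lambda .$$
If $|M|_S\le\lambda/2$ and $\alpha\in\{-1,\pm\frac12\}$, then $|(I+M)^\alpha-I-\alpha M|_S\le2|M|_S^2/\lambda$.

*Proof.* For the displayed bounds, insert factors $S^{1/2}S^{-1/2}$ and use $\|S^{-1}\|=1/\lambda$. For the last claim, sum the binomial series, whose coefficients have modulus at most one. ∎

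**Lemma 2.** Let $Z_1,Z_2\in\mathbb R^{n\times d}$ be deterministic with bounded spectral norms. Uniformly in $Z_1,Z_2$:

(a) $\|E\|=O_P(\sqrt N)$;

(b) $\|Z_1^TEZ_2\|=O_P(\sqrt d)$;

(c) $\|Z_1^T(EWE-\Lambda)Z_2\|=O_P(d\sqrt N)=O_P(\varepsilon N)$.

*Proof.* Theorem 5.2 of Lei and Rinaldo (2015) states that, for a graph with independent edges, $N\ge\max(n\max_{ij}P_{ij},\log n)$ implies $\|A-\mathbb EA\|\le C\sqrt N$ with probability at least $1-1/n$. The diagonal of $E$ has norm at most $\rho$. This proves (a), and lets us set that diagonal to zero in (b) and (c).

For unit vectors $x,y$, Hoeffding's inequality gives $\Pr[|x^TEy|>t]\le2e^{-t^2}$. A union bound over two $\frac14$-nets of the unit sphere of $\mathbb R^d$, each of size at most $9^d$, proves (b).

For (c), note that $I\preceq W\preceq I/\eta$ and write
$$x^T(EWE-\Lambda)y=\sum_{i<j}(E_{ij}^2-\mathbb EE_{ij}^2)(W_{jj}x_iy_i+W_{ii}x_jy_j)+\sum_{i<l}\sum_{j\ne i,l}W_{jj}E_{ij}E_{jl}(x_iy_l+x_ly_i).$$
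Within each sum the terms are centered and uncorrelated. The two variances are at most $Cn\rho$ and $Cn\rho^2$. Summing over $d^2$ entries bounds the expected squared Frobenius norm by $Cd^2N$. Finally, $d\sqrt N\le\varepsilon N$ by (1). ∎

**Lemma 3.** Let $u\neq0$ and $y\in\mathbb R^n$ be independent of $\xi$.

(a) $y^T\xi=O_P(\sqrt\rho\,\|y\|)$.

(b) Suppose that $\sqrt\rho\,\|y\|\asymp\|u\|_*$ and $\|y\|_\infty\le C\|u\|_*/\sqrt\lambda$. Conditionally on $(u,y)$, the standard deviation of $y^T\xi$ is of order $\|u\|_*$, and the standardized sum is within $C/\sqrt\lambda$ of $\mathcal N(0,1)$ in Kolmogorov distance.

(c) The hypotheses of (b) hold for $y=\Omega X(X^T\Omega X)^{-1}u$, whenever $\Omega$ is diagonal and $I\preceq\Omega\preceq CI$.

*Proof.* We have $\eta^2\rho\le\operatorname{Var}\xi_i\le\rho$ and $|\xi_i|\le1$. Chebyshev's inequality gives (a), and the Berry–Esseen theorem gives (b). For (c), write $y=\Omega U(U^T\Omega U)^{-1}S^{-1/2}u$. This gives both upper bounds, and $U^Ty=S^{-1/2}u$ gives the lower bound. ∎

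The next lemma uses the classical description of a perturbed invariant subspace as a graph over the original one (Stewart and Sun, 1990).

**Lemma 4.** Let $Z$ have $d$ columns, with $G=Z^TZ\succeq\ell I$, and put $U_0=ZG^{-1/2}$. Let $E_0$ be symmetric with $f=\|E_0\|\le\ell/4$. The top $d$ eigenvalues of $ZZ^T+E_0$ are positive and are the largest in modulus. Their eigenspace has a basis $V=U_0+K$ with
$$U_0^TK=0,\qquad\|K\|\le2f/\ell,\qquad\|KG\|\le3f,$$
$$V^TE_0V=U_0^TE_0^2U_0G^{-1}+G^{-1}U_0^TE_0^2U_0+O\big(\|U_0^TE_0U_0\|+f^3/\ell^2\big).$$

*Proof.* By Weyl's inequality, the top $d$ eigenvalues are at least $\ell-f$ and the others have modulus at most $f$. Let $U_1$ hold the top eigenvectors and put $\Pi^\perp=I-U_0U_0^T$. Applying $\Pi^\perp$ to the eigenvalue equation gives $\|\Pi^\perp U_1\|\le f/(\ell-f)\le1/3$. Hence $V=U_1(U_0^TU_1)^{-1}$ has the stated form, with $\|K\|\le2f/\ell$ and $\|V\|\le3/2$.

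By invariance, $(ZZ^T+E_0)V=V\Theta$ for some $\Theta$. Multiplying by $U_0^T$ shows that $\Theta=G+U_0^TE_0V$. Multiplying by $\Pi^\perp$ then gives
$$KG=\Pi^\perp E_0V-KU_0^TE_0V .$$
Thus $\|KG\|\le3f$ and $K=\Pi^\perp E_0U_0G^{-1}+O(f^2/\ell^2)$. Substitute this into the cross terms of $V^TE_0V$. The expansion follows from $\|K^TE_0K\|\le4f^3/\ell^2$ and $U_0^TE_0\Pi^\perp E_0U_0=U_0^TE_0^2U_0-(U_0^TE_0U_0)^2$. ∎

## Appendix B. Proofs for the ASE and LSE Extensions

In Theorems 1–3 we have $\varepsilon\to0$; for the first two, use $\varepsilon=\beta^{2/3}N^{-1/6}$. To treat both embeddings together, define
$$\text{ASE: }\ \hat W=I,\quad\Psi=\hat U\hat S^{-1/2},\quad\gamma=0;$$
$$\text{LSE: }\ \hat W=ND^{-1},\quad\Psi=D^{-1/2}\check U\check S^{-1/2},\quad\gamma=\sqrt{\log n}.$$
Then $\Psi^TA\Psi=I$, and $\Psi^Ta$ equals $\hat w_{\rm LS}$ or $\sqrt{d_v}\,\check w_{\rm LS}$. In both cases $\gamma=o(\sqrt\lambda)$. Bernstein's inequality for the degrees gives $\|\hat W-W\|=O_P(\gamma/\sqrt N)=o_P(1)$.

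**Lemma 5.** Put $\tau=\sqrt d+\gamma+\varepsilon N/\lambda$. With high probability there are $Y\in\mathbb R^{n\times d}$, a symmetric $\Gamma$ and an orthogonal $Q$, all determined by $(A,X)$, such that with $R=(I+\Gamma)^{-1/2}$,
$$Q\Psi^Ta=Rw+RY^T\xi .\tag{2}$$
Moreover, $|B|_S\le CN/\lambda$,
$$|R-I+\tfrac12B|_S+|R^2-I+B|_S=O_P(\tau),\tag{3}$$
and for any $u$ independent of $\xi$,
$$u^TRY^T\xi=u^TY_0^T\xi+o_P(\|u\|_*).\tag{4}$$

*Proof.* Apply Lemma 4 with $Z=\hat W^{1/2}X$ and $E_0=\hat W^{1/2}E\hat W^{1/2}$. With high probability $G\succeq S/2$, so we may take $\ell=\lambda/2$, and $f=O_P(\sqrt N)$.

Set $Y=\hat W^{1/2}VG^{-1/2}$ and $\Gamma=Y^TEY$. Then $X^TY=I$, and therefore $Y^TAY=I+\Gamma$. The matrices $\Psi$ and $Y$ have the same column space, so $\Psi=YM$ for some $M$ with $M^T(I+\Gamma)M=I$. Hence $Q=(I+\Gamma)^{1/2}M$ is orthogonal and $Q\Psi^T=RY^T$. This proves (2).

Let $L=G^{-1/2}S^{1/2}$, $\hat J=L^TL=(U^T\hat WU)^{-1}$ and $J=(U^TWU)^{-1}$. These matrices are bounded, and $\hat J-J=O_P(\gamma/\sqrt N)$. We have $S^{1/2}\Gamma S^{1/2}=L^TV^TE_0VL$, so $|\Gamma|_S=O_P(\sqrt N)$. Also
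$$U_0=\hat W^{1/2}UL^T,\qquad U_0L=\hat W^{1/2}U\hat J,\qquad U_0G^{-1}L=\hat W^{1/2}U\hat JS^{-1}\hat J .$$
By Lemma 2(a,b), $\|U_0^TE_0U_0\|\le C\|U^T\hat WE\hat WU\|=O_P(\sqrt d+\gamma)$. Since $f^3/\ell^2=O_P(\varepsilon N/\lambda)$, Lemma 4 gives
$$S^{1/2}\Gamma S^{1/2}=\hat J\,(U^T\hat WE\hat WE\hat WU)\,\hat JS^{-1}\hat J+(\text{its transpose})+O_P(\tau).$$
Replacing $\hat W,\hat J$ by $W,J$ costs $O_P(\gamma\sqrt N/\lambda)=O_P(\gamma\varepsilon)$. Replacing $EWE$ by $\Lambda$ then costs $O_P(\varepsilon N/\lambda)$, by Lemma 2(c). What remains is
$$J(U^TW\Lambda WU)JS^{-1}J+(\text{its transpose})=S^{1/2}BS^{1/2}.$$
Thus $|B|_S\le CN/\lambda$ and $|\Gamma-B|_S=O_P(\tau)$. Because $|\Gamma|_S/\lambda=O_P(\varepsilon)$, we also have $|\Gamma|_S^2/\lambda=O_P(\varepsilon(N/\lambda+\tau))=O_P(\tau)$. Lemma 1 now yields (3).

Finally, $YS^{1/2}=\hat WU\hat J+O_P(\varepsilon)$, $Y_0S^{1/2}=WUJ$ and $S^{-1/2}RS^{1/2}=I+O_P(\varepsilon)$. Hence $(YR-Y_0)S^{1/2}=o_P(1)$, and Lemma 3(a) gives (4). ∎

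**Proof of Theorem 1.** By (1), $\tau/\sqrt\lambda\le\varepsilon+\gamma/\sqrt\lambda+\varepsilon\beta\to0$. For either embedding, Lemmas 1 and 5 therefore give
$$u^T\big(Q\Psi^Ta-w+\tfrac12Bw\big)=u^TY_0^T\xi+o_P(\|u\|_*),\qquad|u^TBw|\le C\beta\|u\|_* .\tag{5}$$
For the ASE, $Y_0^T\xi$ has covariance $\Sigma$. Lemma 3(b,c) completes the proof. ∎

**Proof of Theorem 2.** We have $t_v\ge\eta N$ and $d_v-t_v=\mathbf 1^T\xi=O_P(\sqrt N)$. Hence
$$\sqrt{d_v/t_v}=1+\mathbf 1^T\xi/(2t_v)+O_P(1/N).$$
Also $|u^Tw|\le\|u\|_*\|p\|/\sqrt\rho\le\sqrt N\|u\|_*$. With $y=Y_0u-\mathbf 1\,w^Tu/(2t_v)$, equation (5) becomes
$$\sqrt{d_v}\,u^T(Q\check w_{\rm LS}-\tilde w)=-\tfrac12u^TBw+y^T\xi+o_P(\|u\|_*).$$
The upper bounds on $y$ required by Lemma 3(b) follow from Lemma 3(c), the bound on $|u^Tw|$ and $\lambda\le N$. For the lower bound, $X^TY_0=I$ gives $p^Ty=w^Tu/2$. Thus $Y_0u=y+\mathbf 1\,p^Ty/t_v$, so $\|Y_0u\|\le(1+1/\eta)\|y\|$.

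Lemma 3(b) therefore applies, and $\operatorname{Var}(y^T\xi)=u^T\tilde\Sigma u$. The right side of the last display is $O_P(\|u\|_*)$, so $d_v$ may be replaced by $t_v$. ∎

**Proof of Theorem 3.** Here $d\to\infty$ and $\beta\ge\sqrt{d^3/N}\ge c$. Put $m=\rho N/\lambda^2=\beta\rho/\sqrt\lambda$. Since $H\succeq cNS_W$ and $\operatorname{tr}S_W\le N/\eta$,
$$\sum_jW_{jj}X_j^TBX_j=2\operatorname{tr}(S_W^{-1}HS_W^{-1})\ge cN\operatorname{tr}S_W^{-1}\ge\frac{cNd^2}{\operatorname{tr}S_W}\ge cd^2\ge cnm .$$
The last step uses balance. By Lemmas 1 and 5, each summand is at most $Cm$. So for some constant $c_1>0$, the set $\mathcal J=\{j:X_j^TBX_j\ge c_1m\}$ has at least $cn$ elements.

Take $w=X_j$ with $j\in\mathcal J$, and put $u=QQ'^Tw$. Then $u$ is independent of $\xi$, $\|u\|=\|w\|$ and $\|u\|_*\le m/\beta$. We have $\tau=o(N/\lambda)$, because $N/\lambda\ge d\to\infty$ and $N/\lambda=\beta\sqrt\lambda$. By (3),
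$$u^TRw-\|w\|^2\le\tfrac12\big(\|Rw\|^2-\|w\|^2\big)=-\tfrac12w^TBw+o_P(m).$$
With (2) and (4), this yields
$$w^T(Q'\Psi^Ta-w)\le-\tfrac12c_1m+u^TY_0^T\xi+o_P(m).$$
Given $A$, the standard deviation of $u^TY_0^T\xi$ is at most $Cm/\beta$. By Lemma 3(b,c), this sum is below $c_1m/4$ with probability at least $\Phi(c\beta)-o(1)$. This proves the claim for the ASE.

For the LSE, $\sqrt{d_v}\,w^T(Q'\check w_{\rm LS}-\tilde w)$ differs from the left side above by $O_P(\rho/\sqrt N)$. This is $o_P(m)$, since $\lambda/N\le1/d\to0$. ∎

## Appendix C. Proof of the Calibrated Least-Squares CLT

We prove Theorem 4. Let $U_r$ now denote the rows of $U$ in group $r$, and put $\Pi_r=\hat U_r\hat U_r^T$ and $M_r=\hat U_r^TX_r$.

*The three subgraphs.* Let $\Omega$ be any bounded deterministic diagonal matrix. The fourth powers of the row norms of $U$ sum to at most $d\rho/\lambda\le\varepsilon^2$. Summing variances over the random group assignments therefore gives
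$$U_r^T\Omega_rU_r=\tfrac13U^T\Omega U+O_P(\varepsilon).\tag{6}$$
In particular, $X_r^TX_r\succeq S/4$ with high probability. Apply Lemma 4 with $Z=X_r$ and $E_0=E_{rr}$, noting that $\|E_{rr}\|\le\|E\|$. Since $(I-\Pi_r)V=0$, we have $(I-\Pi_r)X_r=-(I-\Pi_r)KG^{1/2}$. Hence
$$\|(I-\Pi_r)X_r\|=O_P\big(\sqrt{N/\lambda}\big),\qquad\|(I-\Pi_r)U_r\|=O_P(\varepsilon).\tag{7}$$
It follows that $S^{-1/2}M_r^TM_rS^{-1/2}=U_r^T\Pi_rU_r=I/3+O_P(\varepsilon)$. So $\|S^{1/2}M_r^{-1}\|\le2$ with high probability.

*Calibration.* We have the exact identity
$$\bar A_{rs}=M_r(I+\Gamma_{rs})M_s^T,\qquad\Gamma_{rs}=M_r^{-1}\hat U_r^TE_{rs}\hat U_sM_s^{-T}.$$
Given the groups, for $r\ne s$ the block $E_{rs}$ is independent of $(\hat U_r,\hat U_s)$. We may thus apply Lemma 2(b) conditionally, after padding these matrices with zero rows. Together with Lemma 2(a), this gives
$$|\Gamma_{rs}|_S=O_P(\sqrt d)\quad(r\ne s),\qquad|\Gamma_{rr}|_S=O_P(\sqrt N).\tag{8}$$
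Both bounds are $o_P(\lambda)$. Next,
$$\bar A_{12}\bar A_{32}^{-1}\bar A_{31}=M_1(I+\Gamma_{12})(I+\Gamma_{32})^{-1}(I+\Gamma_{31})M_1^T .$$
By Lemma 1, $\hat G=M_1(I+\Gamma_0)M_1^T$ with $\Gamma_0$ symmetric and $|\Gamma_0|_S=O_P(\sqrt d)$. With high probability, therefore, $\hat G$ is positive definite and
$$Q=(I+\Gamma_0)^{-1/2}M_1^{-1}\hat M_1$$
is orthogonal. We have $\hat M_1=M_1(I+\Gamma_0)^{1/2}Q$. Since $\hat M_1$ is symmetric, $\hat M_r=M_r(I+\Gamma_{r1})(I+\Gamma_0)^{-1/2}Q$ for $r=2,3$. By Lemma 1 again, for all three groups,
$$\hat M_r=M_r(I+\Gamma_r)Q,\qquad|\Gamma_r|_S=O_P(\sqrt d).\tag{9}$$

*The extension.* Let $\Pi$ be block diagonal with blocks $\Pi_r$, and let $\bar X=X^\circ Q^T$. By (9), $\bar X=\Pi X+\Xi$, where $\Xi_r=\Pi_rX_r\Gamma_r$ and $\|\Xi S^{1/2}\|=O_P(\sqrt d)$. Together with (1) and (7), this gives $\bar XS^{-1/2}=U+O_P(\varepsilon)$. Therefore
$$S^{1/2}\bar X^\dagger=(\bar XS^{-1/2})^\dagger=U^T+O_P(\varepsilon).$$
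Since $\Pi\bar X=\bar X$, we have $\bar X^\dagger X=\bar X^\dagger\Pi X=I-\bar X^\dagger\Xi$. Hence
$$Qw^\circ_{\rm LS}-w=\bar X^\dagger\xi-\bar X^\dagger\Xi w .$$
By (1), $\|\Xi w\|=O_P(\sqrt{d\rho/\lambda})=O_P(\varepsilon\sqrt\rho)$. As $\bar X$ is independent of $\xi$, Lemma 3(a) gives
$$u^T(Qw^\circ_{\rm LS}-w)=u^TS^{-1}X^T\xi+O_P(\varepsilon\|u\|_*).$$
Lemma 3(b,c) completes the proof. ∎

## Appendix D. Proof of the Weighted CLT

We prove Theorem 5, keeping the notation of Appendix C. Let $\Omega$ be diagonal with entries $\rho/(p_i(1-p_i))$. The diagonal entries of $\Omega$ and $\hat\Omega_r$ lie in $[1,\eta^{-2}]$.

*The weights.* Let $s=r-1$. By (8) and Lemma 1, before clipping,
$$\hat p_r=\Pi_rX_r(I+\Gamma')\big(w+M_s^{-1}\hat U_s^T\xi_s\big),\qquad|\Gamma'|_S=O_P(\sqrt N).$$
We have $\mathbb E\|\hat U_s^T\xi_s\|^2\le\rho d\le\rho N/\lambda$. By (7) and Lemma 1,
$$\|\hat p_r-p_r\|\le\|(I-\Pi_r)X_rw\|+\|S^{1/2}\Gamma'w\|+O_P\big(\|\hat U_s^T\xi_s\|\big)=O_P\big(\sqrt{\rho N/\lambda}\big).$$
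Clipping cannot increase this error. On the clipping interval, the map $x\mapsto\rho/(x(1-x))$ has Lipschitz constant at most $C/\rho$. The bound on the rows of $U$ now gives
$$\|(\hat\Omega_r-\Omega_r)U_r\|_F\le\frac C\rho\sqrt{\frac\rho\lambda}\,\|\hat p_r-p_r\|=O_P(\varepsilon).\tag{10}$$

*The regressors.* Now let $s=r+1$ and $\Xi_r^*=X_r^*Q^T-X_r$. By (9),
$$\Xi_r^*=X_r\big((I+\Gamma_s)^{-T}-I\big)+E_{rs}\hat U_sM_s^{-T}(I+\Gamma_s)^{-T}.$$
The matrices $\hat\Omega_r\hat U_r$ and $\hat U_s$ use no edge between groups $r$ and $r+1$. Lemma 2(b), applied conditionally, therefore gives $\|\hat U_r^T\hat\Omega_rE_{rs}\hat U_s\|=O_P(\sqrt d)$. With Lemma 1 and $\|M_s^{-T}S^{1/2}\|\le2$, we obtain
$$\|\hat U_r^T\hat\Omega_r\Xi_r^*S^{1/2}\|=O_P(\sqrt d).\tag{11}$$

*The extension.* The matrix $Z_r=\Pi_rU_r$ has the same column space as $\hat U_r$, so it may replace $\hat U_r$ in the formula for $\hat w_r$. Thus
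$$S^{1/2}(Q\hat w_r-w)=L_r^{-1}Z_r^T\hat\Omega_r(\xi_r-\Xi_r^*w),\qquad L_r=Z_r^T\hat\Omega_r\big(U_r+\Xi_r^*S^{-1/2}\big).$$
By (7) and (10), $Z_r^T\hat\Omega_r=U_r^T\Omega_r+O_P(\varepsilon)$. Then (6) and (11) give $L_r=\frac13U^T\Omega U+O_P(\varepsilon)$, and so
$$L_r^{-1}Z_r^T\hat\Omega_r=3(U^T\Omega U)^{-1}U_r^T\Omega_r+O_P(\varepsilon).$$
The left side depends on $a$ only through $a_{r-1}$. Given the groups, it is independent of $\xi_r$, so Lemma 3(a) applies within group $r$. By (11), the term containing $\Xi_r^*w$ has norm $O_P(\sqrt{d\rho/\lambda})=O_P(\varepsilon\sqrt\rho)$. Averaging over $r$ gives
$$u^T(Qw^\circ_{\rm W}-w)=u^T(X^T\Omega X)^{-1}X^T\Omega\xi+O_P(\varepsilon\|u\|_*).$$
The leading term has variance $u^T\mathcal I^{-1}u$, and Lemma 3(b,c) completes the proof. ∎

## Appendix E. Proof of the Impossibility Theorem

Suppose that $f$ and $Q$ as in Theorem 6 exist. Any auxiliary randomness may be adjoined to $A$ throughout. Let $s\in\{-1,1\}^n$ list the last coordinates of the $\theta_i$, and let $\mathbb P_0,\mathbb P_1$ be the laws of $(X,A,a)$ under $w_0,w_1$.

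Under $\mathbb P_0$, the vector $a$ is independent of $(X,A)$ and has law $\mu=\mathrm{Bernoulli}(q)^{\otimes n}$. Under $\mathbb P_1$, $p_i=q+s_i\sqrt{q(1-q)/n}$. Define
$$\chi_i=\frac{a_i-q}{\sqrt{q(1-q)}},\qquad Z_s=\frac{s^T\chi}{\sqrt n},\qquad\mathcal C_s=\{a:Z_s>0\}.$$

*Step 1: the estimator reproduces the optimal test.* The likelihood ratio is $\mathcal L=\prod_i(1+s_i\chi_i/\sqrt n)$. We have $\max_i|\chi_i|/\sqrt n\le\sqrt{2/N}$, and under $\mathbb P_0$ the average $n^{-1}\sum_i\chi_i^2$ has mean one and variance at most $2/N$. Hence, under $\mathbb P_0$,
$$\log\mathcal L=Z_s-\tfrac12+o_P(1),\qquad Z_s\to\mathcal N(0,1).\tag{12}$$
Let $\mathcal E=\{e_d^TQ\hat w>0\}$ and $\mathcal E^*=\{\mathcal L>e^{-1/2}\}$. By hypothesis, $\mathbb P_0(\mathcal E)\to\frac12$ and $\mathbb P_1(\mathcal E)\to\Phi(1)$. The event $\mathcal E^*$ has the same two limits, by (12) and bounded convergence applied to $1-\mathbb P_1(\mathcal E^*)=\mathbb E_0[\mathcal L;\mathcal L\le e^{-1/2}]$. Therefore
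$$\mathbb E_0\big[|\mathcal L-e^{-1/2}|;\ \mathcal E\triangle\mathcal E^*\big]=\mathbb E_0\big[(1_{\mathcal E^*}-1_{\mathcal E})(\mathcal L-e^{-1/2})\big]\to0 .$$
The limit law of $\mathcal L$ has no atoms, so $\mathbb P_0(\mathcal E\triangle\mathcal E^*)\to0$. Using (12) once more,
$$\mathbb P_0\big(\mathcal E\triangle\{a\in\mathcal C_s\}\big)\to0 .\tag{13}$$

*Step 2: the graph would nearly determine $s$.* For fixed $A$, consider the class
$$\mathcal H_A=\big\{\{a:x^Tf(A,a)>0\}:x\in\mathbb R^d\big\}.$$
It consists of preimages of homogeneous half-spaces, so its VC dimension is at most $d$. By Haussler (1995), such a class has at most $e(d+1)(2e/\delta)^d$ members whose pairwise symmetric differences have $\mu$-measure at least $\delta$.

Fix $\kappa\in(0,\frac12)$ and put $\delta=\arccos(1-2\kappa)/(4\pi)$. Let $\mathcal G_A$ be the set of sign vectors $s'$ for which $\mu(\mathcal C_{s'}\triangle\mathcal D)\le\delta$ for some $\mathcal D\in\mathcal H_A$. Given $(A,X)$, the event $\mathcal E$ is a member of $\mathcal H_A$. So (13) and Markov's inequality give $\Pr[s\in\mathcal G_A]\to1$.

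If $s',s''$ differ in at least $\kappa n$ coordinates, the correlation of $Z_{s'}$ and $Z_{s''}$ is at most $1-2\kappa$. Standard normals with correlation $r$ have opposite signs with probability $\arccos(r)/\pi$. Apply the bivariate Lindeberg theorem along subsequences on which the correlation converges. It shows that, for all large $n$, every such pair satisfies $\mu(\mathcal C_{s'}\triangle\mathcal C_{s''})\ge3\delta$.

A maximal $\kappa n$-separated subset of $\mathcal G_A$ thus yields equally many $\delta$-separated members of $\mathcal H_A$. Its size is $2^{O(d)}=2^{o(n)}$. Hamming balls of radius $\kappa n$ about its points cover $\mathcal G_A$, so $|\mathcal G_A|\le2^{nh(\kappa)+o(n)}$ uniformly in $A$, where $h$ is the binary entropy. Writing $\operatorname{Ent}$ for entropy in bits,
$$\operatorname{Ent}(s\mid A)\le1+nh(\kappa)+o(n)+n\Pr[s\notin\mathcal G_A].$$
Since $\kappa$ is arbitrary, $\operatorname{Ent}(s\mid A)=o(n)$.

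*Step 3: the graph does not determine $s$.* Condition on every entry of $X$ except the one containing $s_i$. Flipping $s_i$ affects only the edges at vertex $i$, and changes each of their probabilities by $\rho/(2k)$. All these probabilities lie in $[\rho/4,3\rho/4]$. The Kullback–Leibler divergence of $\mathrm{Bernoulli}(x)$ from $\mathrm{Bernoulli}(y)$ is at most $(x-y)^2/(y(1-y))$. Hence the divergence between the two conditional laws of $A$ is at most $4N/k^2$.

The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) states that $\int\min(d\mathbb P,d\mathbb P')\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$. So every guess of $s_i$ from $A$ and the other entries of $X$ errs with probability at least $\frac14e^{-4N/k^2}$. Since $h(x)\ge2\min(x,1-x)$, the conditional entropy of $s_i$ given these variables is at least $\frac12e^{-4N/k^2}$. By the chain rule, and because conditioning reduces entropy,
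$$\operatorname{Ent}(s\mid A)\ge\tfrac n2\,e^{-4N/k^2}\ge cn .$$
This contradicts Step 2. ∎

## References

Anandkumar, A., Ge, R., Hsu, D., Kakade, S. and Telgarsky, M. (2014). Tensor decompositions for learning latent variable models. *J. Mach. Learn. Res.* 15.

Athreya, A., Priebe, C. E., Tang, M., Lyzinski, V., Marchette, D. and Sussman, D. (2016). A limit theorem for scaled eigenvectors of random dot product graphs. *Sankhya A* 78.

Chen, F., Roch, S., Rohe, K. and Yu, S. (2021). Estimating graph dimension with cross-validated eigenvalues. arXiv:2108.03336.

Chernozhukov, V., Hansen, C., Liao, Y. and Zhu, Y. (2023). Inference for low-rank models. *Ann. Statist.* 51.

Fan, J., Fan, Y., Lv, J., Yang, F. and Yu, D. (2025). Asymptotic theory of eigenvectors for latent embeddings with generalized Laplacian matrices. arXiv:2503.00640.

Fuller, W. A. (1987). *Measurement Error Models*. Wiley.

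Füredi, Z. and Komlós, J. (1981). The eigenvalues of random symmetric matrices. *Combinatorica* 1.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69.

Koltchinskii, V. and Lounici, K. (2016). Asymptotics and concentration bounds for bilinear forms of spectral projectors of sample covariance. *Ann. Inst. H. Poincaré Probab. Statist.* 52.

Lee, S., Zou, F. and Wright, F. A. (2010). Convergence and prediction of principal component scores in high-dimensional settings. *Ann. Statist.* 38.

Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43.

Levin, K., Roosta, F., Mahoney, M. W. and Priebe, C. E. (2018). Out-of-sample extension of graph adjacency spectral embedding. *Proc. ICML*, PMLR 80.

Levin, K., Roosta, F., Tang, M., Mahoney, M. W. and Priebe, C. E. (2021). Limit theorems for out-of-sample extensions of the adjacency and Laplacian spectral embeddings. *J. Mach. Learn. Res.* 22(194). arXiv:1910.00423.

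Mao, C., Wu, Y. and Xu, J. (2026). Random geometric graphs with smooth kernels: sharp detection threshold and a spectral conjecture. arXiv:2602.14998.

Stewart, G. W. and Sun, J.-G. (1990). *Matrix Perturbation Theory*. Academic Press.

Tang, M. and Cape, J. (2025). Eigenvector fluctuations and limit results for random graphs with infinite rank kernels. arXiv:2501.15725.

Tang, M., Park, Y. and Priebe, C. E. (2013). Out-of-sample extension for latent position graphs. arXiv:1305.4893.

Tang, M. and Priebe, C. E. (2018). Limit theorems for eigenvectors of the normalized Laplacian for random graphs. *Ann. Statist.* 46.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Xie, F. (2024). Entrywise limit theorems for eigenvectors of signal-plus-noise matrix models with weak signals. *Bernoulli* 30. arXiv:2106.09840.

Xie, F. and Xu, Y. (2023). Efficient estimation for random dot product graphs via a one-step procedure. *J. Amer. Statist. Assoc.* 118.

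Xie, F. and Zhang, Y. (2024). Higher-order entrywise eigenvectors analysis of low-rank random matrices: bias correction, Edgeworth expansion, and bootstrap. arXiv:2401.15033.
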